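# Structural chaos may not prevent dynamics shadowing: a square-root law for large random networks in discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network models of complex systems are fitted to data and are never exact. In a chaotic network, a small weight error spoils a forecast even if the initial state is known exactly, an effect called structural chaos. Here we ask whether a change of the initial state can compensate for the weight error. We consider the discrete-time random tanh network at any gain $g>1$, started from a Gaussian state of stationary variance, with an independent Gaussian weight error of small relative size $\eta$. For every fixed time window, with probability tending to one as the number of neurons grows, the inexact network has a true trajectory that stays within root-mean-square distance $C\sqrt\eta$ of the original one. Neither $C$ nor the allowed range of $\eta$ depends on the window. On windows longer than a constant times $\eta^{-1}\log(1/\eta)$, no trajectory stays within $c\sqrt\eta$. The compensation is produced by a mean-field construction in which the curvature of the activation function absorbs the error.

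## I. Introduction

Network models are routinely fitted to recordings from brains, ecosystems and the atmosphere, and are then simulated in place of the system itself. Yu and Huang [1] studied what an imperfect fit costs in random recurrent networks [2]. They modeled the reconstructed (student) network as a Gaussian perturbation, of relative size $\eta$, of the true (teacher) network. In the chaotic phase, their dynamical mean-field theory shows that the two networks separate even when started from the same state. They called this structural chaos and distinguished it from sensitivity to initial conditions.

This distinction raises a question. Can an error in the weights be traded for an error in the initial state? That is, does the student have some true trajectory that follows, or *shadows*, the teacher's?

For uniformly hyperbolic systems the answer is yes, with accuracy $O(\eta)$ for all time [3]. Otherwise much less is expected. Hammel, Yorke and Grebogi conjectured accuracy $\sqrt\eta$ for a time $1/\sqrt\eta$ in typical dissipative planar maps [4]. Shadowing breaks down when a finite-time Lyapunov exponent fluctuates about zero [5], and sharp finite-time estimates are known for linear skew products [6]. For $C^2$ diffeomorphisms, shadowing of all pseudotrajectories with Hölder exponent above $1/2$ forces structural stability [7]. Large random networks look like an unfavorable case, because numerical and cavity calculations give a Lyapunov spectrum with no gap at zero [8]. We know of no earlier shadowing theorem for them.

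We settle the question for the discrete-time network [9] started at its stationary variance, taking the number of neurons to infinity at a fixed time window. For small $\eta$, the best shadowing distance on long windows is of order $\sqrt\eta$, with constants independent of the window.

Our construction builds on the incremental algorithms of Subag and Montanari for spin glasses [10] and their versions for Gaussian data matrices [11]. The closest method is that of Montanari and Subag [12], who use curvature to solve rotation-invariant Gaussian systems of equations. Here one matrix is reused at every time, the ratio of equations to unknowns tends to one with the window, and the solution must lie near a prescribed trajectory. Our lower bound is a first-moment argument in the spirit of the counting of equilibria [13].

## II. Problem setting

Fix $g>1$ and put $\phi=g\tanh$. A *Gaussian matrix* is an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. Given independent Gaussian matrices $J^{(1)}$ and $\delta J$, the teacher and the student obey

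$$
x_{t+1}=J^{(1)}\phi(x_t),\qquad y_{t+1}=J^{(2)}\phi(y_t),\qquad J^{(2)}=\rho J^{(1)}+\eta\,\delta J, \tag{1}
$$

where $\rho=\sqrt{1-\eta^2}$. This is the Euler scheme of Ref. [1] with unit step, with the gain moved into $\phi$. We write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. The deviation is $d(t)=\|x_t-y_t\|^2$.

Three positive constants $q,\theta,K$ are defined, with $X\sim\mathcal N(0,q)$, by

$$
\mathbb E\phi(X)^2=q,\qquad \mathbb E\frac{\phi'(X)^2}{1+\theta\phi'(X)^2}=1,\qquad K=\mathbb E\frac{\theta\phi''(X)^2}{(1+\theta\phi'(X)^2)^3}. \tag{2}
$$

The ratio $\mathbb E\phi(X)^2/q$ decreases from $g^2$ to $0$ as $q$ grows, so $q$ is unique. The Gaussian Poincaré inequality is strict for nonlinear functions and gives $\mathbb E\phi'(X)^2>1$. Hence there is a unique $\theta$, and $\theta\in(0,1)$. The teacher starts from $x_0\sim\mathcal N(0,qI)$, independently of the matrices.

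"With high probability" (w.h.p.) refers to $N\to\infty$ with $\eta$ and the window length $T$ fixed. Constants $c,C>0$ depend only on $g$. The unnormalized Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

A Gaussian matrix has operator norm at most $3$ w.h.p. This gives a *stability bound*: a sequence obeying one of the recursions (1) up to an error of norm $e$ per step stays within $T(3g)^Te$ of the true trajectory with the same start, for $t\le T$. In particular, setting $J_{ii}=0$ as in Ref. [1] changes every trajectory by $o(1)$ and does not affect our results.

## III. Shadowing performance

For $y_0=x_0$, the mean-field calculation of Ref. [1] at unit step gives $d(t+1)\approx q\eta^2+\mathbb E[\phi'(X)^2]\,d(t)$ while $d$ is small. The teacher is then lost after order $\log(1/\eta)$ steps. Freeing $y_0$ removes this time limit.

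**Theorem 1.** *In the setting of Sec. II, let $A>(1-\theta)\sqrt{40q/K}$. There is $\eta_0=\eta_0(g,A)>0$ such that, for every $0<\eta<\eta_0$ and every fixed $T$, w.h.p. some $y_0\in\mathbb R^N$ satisfies*

$$
\max_{0\le t\le T}d(t)\le A\eta .
$$

**Theorem 2.** *In the same setting there are $c_0,C_0,\eta_1>0$, depending only on $g$, such that for every $0<\eta<\eta_1$ and every fixed $T\ge C_0\eta^{-1}\log(1/\eta)$, w.h.p. all $y_0\in\mathbb R^N$ satisfy*

$$
\frac1{T+1}\sum_{t=0}^Td(t)\ge c_0\eta .
$$

The two matrices are exchangeable, so Theorem 1 can also be read in reverse. A student simulation started from $\mathcal N(0,qI)$ stays within $\sqrt{A\eta}$ of a true teacher trajectory over the whole window. Theorem 2 excludes the deviation $d=O(\eta^2)$ familiar from hyperbolic systems.

The state $y_0$ is chosen with knowledge of the teacher and of $T$. Theorem 1 therefore does not lengthen the prediction window of Ref. [1].

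## IV. Dynamical mean-field theory

The usual mean-field equations require an initial state independent of the weights, so they do not describe $y_0$. We instead represent a typical neuron at a typical time by scalars: the teacher current $X$, the current $X'$ that the student computes from the teacher's previous state, and the student current $Y$. The last is built up in an auxiliary time $k$.

A *single-site process* consists of a filtration $(\mathcal F_k)_{k\ge0}$ and the following variables.

- The pair $(X,X')$ is $\mathcal F_0$-measurable and centered Gaussian, with variances $q$ and correlation $\rho$.
- For $k\ge1$, the pair $(G_k,H_k)$ is $\mathcal F_k$-measurable, standard Gaussian and independent of $\mathcal F_{k-1}$.
- The variable $Y\in L^2(\mathcal F_\infty)$ has a symmetric law.

Put $\alpha=\mathbb E[\phi(Y)\phi(X)]/q$ and expand in martingale differences,

$$
Y-\alpha X'=\sum_{k\ge0}Y_k,\qquad \phi(Y)-\alpha\phi(X)=\sum_{k\ge0}Z_k, \tag{3}
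$$

where the terms $k=0$ are the conditional means given $\mathcal F_0$. Define

$$
\sigma_k=\|Z_k\|_2,\qquad \beta_k=\mathbb E[Z_kH_k],\qquad R_0=Y_0,\qquad R_k=Y_k-\sigma_{k-1}G_k\quad(k\ge1).
$$

The *defect* $R_k$ is the part of $Y_k$ that the Gaussian field does not supply. It must come from the Onsager reaction of the next increment, whose available size is $\beta_{k+1}$.

**Proposition 3.** *Suppose that a single-site process satisfies*

$$
\|R_k\|_2\le\beta_{k+1}\qquad\text{for all }k\ge0. \tag{4}
$$

*Then for every fixed $T$ and $\epsilon>0$, w.h.p. some $y_0$ gives $\max_{t\le T}d(t)\le\mathbb E(Y-X)^2+\epsilon$.*

The derivation is in Appendix A. Condition (4) does not contain $T$, which is the source of the uniformity in Theorem 1.

## V. Theoretical results

Both bounds come from the geometry of a plane curve. For $\mu>0$, let $\Gamma_\mu$ be the graph of $\sqrt\mu\,\phi$, parametrized by arc length from the origin. For $\mu=\theta$, denote the position, unit tangent, unit normal and signed curvature above the abscissa $x$ by $\mathbf p$, $\mathbf e=(e_1,e_2)$, $\mathbf n=(-e_2,e_1)$ and $\kappa$. Unless an argument is shown, they are evaluated at $X$. By (2),

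$$
\mathbb Ee_2^2=\theta,\qquad \mathbb Ee_1^2=1-\theta,\qquad \mathbb E\kappa^2=K.
$$

**Proposition 4.** *For $A$ as in Theorem 1 and all sufficiently small $\eta>0$, there is a single-site process satisfying (4) with $\mathbb E(Y-X)^2<A\eta$.*

Propositions 3 and 4 prove Theorem 1. The construction, given in Appendix B, lets the neuron diffuse along the curve for an auxiliary time $\varepsilon$. On a straight line, the defect would be handed from one step to the next without shrinking. On a curved graph, a modulation of the diffusion speed removes a squared defect of up to $\frac{11}{40}K\varepsilon^2$. The diffusion itself creates at most $\frac14K\varepsilon^2$, and the weight error contributes $q\eta^2$. The balance is favorable when $q\eta^2<K\varepsilon^2/40$.

For the converse we measure the volume of approximate student trajectories. Given $\delta>0$, put $\xi=\delta^6$. For an arbitrary path $y=(y_0,\dots,y_T)$, define

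$$
p(y)=\prod_{t<T}\frac{e^{-|y_{t+1}-J^{(2)}\phi(y_t)|^2/2\xi^2}}{(2\pi\xi^2)^{N/2}},\qquad w(y)=\prod_{t=1}^{T-1}\prod_{i=1}^Ne^{-\theta/2}\sqrt{1+\theta\phi'(y_{ti})^2},
$$

$$
\mathcal Z=\int_{\mathcal U}p(y)w(y)\,dy,\qquad \mathcal U=\Big\{y:\sum_{t=0}^T\|y_t-x_t\|^2\le8\delta^2T\Big\}. \tag{5}
$$

The weight $w$ compensates for expansion along unstable directions.

**Proposition 5.** *There is $\delta_0(g)>0$ such that, for $0<\eta\le\delta\le\delta_0$ and fixed $T\ge2$, the following hold w.h.p.*

*(a) If some student trajectory has $\sum_{t=0}^Td(t)\le\delta^2(T+1)$, then*

$$
N^{-1}\log\mathcal Z\ge-C\delta^2T-C\log(1/\delta).
$$

*(b) In any case,*

$$
N^{-1}\log\mathcal Z\le C\delta^2T-c\,\eta^2T/\delta^2+C\log(T/\delta).
$$

The proof is in Appendices C and D. To deduce Theorem 2, take $\delta^2=c_0\eta$ with $\eta\le c_0$. A trajectory as in (a) would force

$$
(c/c_0-2Cc_0)\,\eta T\le2C\log(T/\delta).
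$$

Choose $c_0$ so that the bracket is at least $1$. The inequality then fails for small $\eta$ and all $T\ge C_0\eta^{-1}\log(1/\eta)$, if $C_0$ is large. This proves Theorem 2.

## VI. Conclusion

In the model studied here, a weight error $\eta$ can be exchanged for an initial error of order $\sqrt\eta$, with the trajectories agreeing to that order over any fixed window. The exponent $1/2$ is optimal. This matters when models are assessed by fitting recorded trajectories with a free initial state. A small misfit over a long chaotic recording need not mean that the weights are exponentially accurate, since a misfit $\delta$ is compatible with a weight error of order $\delta^2$.

We have not treated continuous time, weight errors correlated with the teacher, or windows growing at a specified rate with $N$. Our two constants do not match. We also do not claim that the shadowing trajectory is typical for the student, a property that can fail even in simple systems [14].

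## Appendix A: Derivation of the mean-field criterion

Symbols introduced in an appendix are local to it. Here $o(1)$ denotes a vector whose norm $\|\cdot\|$ tends to zero in probability. We use Gaussian conditioning in the form where the matrix is generated after its products [15].

**Lemma A1.** *Let $\mathcal G_0\subset\dots\subset\mathcal G_M$ be $\sigma$-fields, with $M$ fixed. For $1\le j\le M$, let the query $v_j\in\mathbb R^N$ be $\mathcal G_{j-1}$-measurable. Let the answer $\gamma_j\sim\mathcal N(0,I)$ be $\mathcal G_j$-measurable and independent of $\mathcal G_{j-1}$. Each query is assigned in advance to one of two matrices and labeled right or left. Suppose that queries with the same matrix and label are asymptotically orthonormal for $\langle\cdot,\cdot\rangle$.*

*Then, on an extended space, there are two independent Gaussian matrices, independent of $\mathcal G_0$, such that each right query $v_j$ of either matrix $J$ satisfies*

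$$
Jv_j=\gamma_j+\sum_{l\ \text{left for }J}\langle\gamma_l,v_j\rangle\,v_l+o(1). \tag{A1}
$$

*Proof.* Gram–Schmidt orthonormalization preserves measurability and changes the queries by $o(1)$, so assume they are exactly orthonormal. For each matrix, let $P_j$ and $Q_j$ project onto the orthogonal complements of its left and right queries among the first $j$.

Take a fresh Gaussian matrix $J^\circ$ for each matrix and set $J_M=P_MJ^\circ Q_M$. Going backward, obtain $J_{j-1}$ from $J_j$ by adding $N^{-1}(P_j\gamma_j)v_j^\top$ for a right query, or $N^{-1}v_j(Q_j\gamma_j)^\top$ for a left query. The other matrix is unchanged at this step.

We claim that, given $\mathcal G_j$, the two matrices are independent with the laws of $P_jJ^\circ Q_j$. This holds for $j=M$. If it holds for $j$, these laws are $\mathcal G_{j-1}$-measurable. Given $\mathcal G_{j-1}$, the matrices are therefore independent of $\gamma_j$, and the added term supplies exactly the missing Gaussian column or row. This proves the claim for $j-1$.

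Take $J=J_0$. The projections $P_j,Q_j$ have bounded corank and are independent of $\gamma_j$, so they change $\gamma_j$ by $o(1)$. Equation (A1) follows. ∎

*Proof of Proposition 3.* Take independent copies of the single-site process for all $0\le t\le T$ and $1\le i\le N$. For a scalar variable $U$, let $U^t\in\mathbb R^N$ collect its copies at time $t$. Fix $n\ge1$, put $\mathcal G_0=\sigma(X^0)$, and call the two matrices $J$ and $W$.

First, for $t=0,\dots,T-1$ in order, submit the right query $\phi(X^t)/\sqrt q$ to both matrices. The answers are $X'^{\,t+1}/\sqrt q$ for $J$ and $(X-\rho X')^{t+1}/(\eta\sqrt q)$ for $W$. Then reveal all copies of $\mathcal F_0$.

Next, for $k=0,\dots,n$ in order, submit the following queries to $J$ for every $t<T$, and then reveal all copies of $\mathcal F_{k+1}$.

- The right query $Z_k^t/\sigma_k$ has answer $G_{k+1}^{t+1}$.
- The left query $R_k^{t+1}/\|R_k\|_2$ has answer $\lambda_kH_{k+1}^t+\sqrt{1-\lambda_k^2}\,\Xi$. Here $\Xi$ is a fresh standard Gaussian vector, and $\lambda_k=\|R_k\|_2/\beta_{k+1}\le1$ by (4).

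Queries with zero normalization are omitted.

All queried variables are centered. The variables $\phi(X),Z_0,Z_1,\dots$ are mutually orthogonal, and so are $R_0,R_1,\dots$. By the law of large numbers, Lemma A1 applies. Since $\mathbb E[Z_kH_j]=0$ for $j\ne k$, it gives

$$
J\phi(X^t)=X'^{\,t+1}+o(1),\qquad JZ_k^t=\sigma_kG_{k+1}^{t+1}+R_{k-1}^{t+1}+o(1), \tag{A2}
$$

with $R_{-1}=0$.

Set $J^{(2)}=J$, $J^{(1)}=\rho J+\eta W$ and $x_0=X^0$. These have the joint law of Sec. II. We have $J^{(1)}\phi(X^t)=X^{t+1}+o(1)$, so the stability bound gives

$$
x_t=X^t+o(1). \tag{A3}
$$

This conclusion needs only the first group of queries, and so holds without (4).

Summing (A2) over $k\le n$ and using (3), we find that w.h.p.

$$
\|Y^{t+1}-J\phi(Y^t)\|\le3\Big\|\sum_{k>n}Z_k\Big\|_2+\Big\|\sum_{k\ge n}Y_k\Big\|_2+\sigma_{n-1}+\sigma_n+\frac1n .
$$

The right side tends to zero as $n\to\infty$. For $n$ large in terms of $T$ and $\epsilon$, the student trajectory from $y_0=Y^0$ is thus as close to $(Y^t)_{t\le T}$ as we wish. Finally, $\|Y^t-X^t\|^2\to\mathbb E(Y-X)^2$. ∎

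## Appendix B: Construction of the single-site process

### 1. A curvature inequality

**Lemma B1.** *There is a constant $a_0$ such that $v=\kappa+a_0\,\mathbf p\cdot\mathbf n$ satisfies $\mathbb E[v\,e_1\phi(X)]=0$ and $\mathbb Ev^2\le K$.*

*Proof.* Put $f=\sqrt\theta\,\phi$, $\psi=fe_1$ and

$$
P=\mathbf p\cdot\mathbf n=\psi-xe_2=e_1(f-xf').
$$

The functions $\kappa,\psi,P$ are odd. For $x>0$, concavity gives $\kappa<0<P\le\psi$. Hence $\mathbb E[P\psi]\ge\mathbb EP^2>0$, and both

$$
I_1=\mathbb E[f^2e_2^2]/q,\qquad I_2=-\mathbb E[ff'\kappa e_2]
$$

are nonnegative.

Differentiation in $x$ gives $e_2'=\kappa$ and $\psi'=e_2-ff'\kappa$. By (2), $\mathbb Ee_2^2=\theta=\mathbb Ef^2/q=\mathbb E\psi^2/q+I_1$. Apply the identity $\mathbb Eh'(X)=\mathbb E[Xh(X)]/q$ to $h=e_2\psi$ and $h=xe_2^2$. This yields

$$
-\mathbb E[\kappa\psi]=\frac{\mathbb E[P\psi]}q+I_1+I_2,\qquad 2\,\mathbb E[\kappa Xe_2]=\frac{\mathbb E[X^2e_2^2-\psi^2]}q-I_1 .
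$$

Since $Xe_2=\psi-P$, these combine to give $-2\,\mathbb E[\kappa P]=\mathbb EP^2/q+I_1+2I_2$.

Choose $a_0=-\mathbb E[\kappa\psi]/\mathbb E[P\psi]$, so that $\mathbb E[v\psi]=0$. Then

$$
0<a_0=\frac1q+\frac{I_1+I_2}{\mathbb E[P\psi]}\le\frac1q+\frac{I_1+2I_2}{\mathbb EP^2}=-\frac{2\,\mathbb E[\kappa P]}{\mathbb EP^2}.
$$

Thus $\mathbb Ev^2=K+a_0(2\,\mathbb E[\kappa P]+a_0\mathbb EP^2)\le K$. ∎

### 2. Definition of the process

Choose $b$ with $(1-\theta)/A<b<\sqrt{K/(40q)}$, and put

$$
r_0=\tfrac14\mathbb E[v^2e_2^2]+qb^2,\qquad z_0=\tfrac14\mathbb E[v^2e_1^2].
$$

By Lemma B1, $r_0+z_0<\frac{11}{40}K$. Fix $0<K'<K$ such that $Q=\frac{11}{40}K'$ satisfies $1-2\theta<\sqrt{(r_0+z_0)/Q}<1$.

With $\gamma=\mathbb Ee_2^4/\theta\in(0,1)$ and a parameter $\lambda\ge1$, define

$$
z_k=(1-\gamma)z_{k-1}+\gamma\lambda r_{k-1},\qquad r_k=\gamma z_{k-1}+(1-\gamma)\lambda r_{k-1}. \tag{B1}
$$

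All $r_k$ are positive. For $\lambda=1$ both sequences converge to $(r_0+z_0)/2$. We can therefore fix $m$, and then $\lambda>1$, so that

$$
2r_m<Q,\qquad 1-2\theta<\sqrt{2z_m/Q}<1. \tag{B2}
$$

None of these choices depends on $\eta$. Put $\varepsilon=\eta/b$.

Take $(X,X')$, standard Gaussian pairs $(G_k,H_k)$ for $1\le k\le m$, and two Brownian motions $B,B'$, all independent. Set

$$
\omega_0=-\tfrac12a_0\,\mathbf p\cdot\mathbf e,\qquad \omega_k=\theta^{-1/2}\big(\sqrt{z_{k-1}}\,e_1G_k+\sqrt{\lambda r_{k-1}}\,e_2H_k\big).
$$

For $\mu$ near $\theta$, write $\Gamma=\Gamma_\mu$ and let $\ell^X$ be its arc-length coordinate above $X$. For $0\le\tau\le\varepsilon$, write $s=\varepsilon-\tau$ for the remaining time and define

$$
\nu_\tau=\int_0^\tau\Big(\frac{s}{\varepsilon-u}\Big)^{3/2}dB'_u,\qquad \ell_\tau=\ell^X+\varepsilon\sum_{k=0}^m\omega_k+\int_0^\tau(1+\kappa\nu_u)\,dB_u. \tag{B3}
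$$

Here $\kappa=\kappa(X)$ is frozen at its initial value. Note that $\mathbb E\nu_\tau^2=\frac s2(1-s^2/\varepsilon^2)$.

Define $Y$ by $\Gamma(\ell_\varepsilon)=(Y,\sqrt\mu\,\phi(Y))$. Reversing the signs of all the Gaussian inputs reverses $Y$, so its law is symmetric.

Below, $O(\cdot)$ holds in every $L^p$ with $p<\infty$, uniformly in $\tau$, and $o(1)$ refers to $\varepsilon\to0$. Implied constants may depend on $A$. All derivatives of $\Gamma$ are bounded, uniformly for $\mu$ near $\theta$.

The variable $Y$ is continuous in $\mu$, and $Y-X=O(\sqrt\varepsilon)$. By (2) and the intermediate value theorem, we can choose $\mu=\theta+O(\sqrt\varepsilon)$ such that

$$
\mathbb E\frac{\phi'(Y)^2}{1+\mu\phi'(Y)^2}=1,\qquad\text{that is,}\qquad \mathbb E\,\Gamma_2'(\ell_\varepsilon)^2=\mu, \tag{B4}
$$

where $\Gamma_2$ is the second component. Then $\Gamma'(\ell^X)=\mathbf e+O(\sqrt\varepsilon)$ and $\Gamma''(\ell^X)=\kappa\mathbf n+O(\sqrt\varepsilon)$. In particular,

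$$
\mathbb E(Y-X)^2=(1-\theta+o(1))\,\varepsilon<A\eta
$$

for small $\eta$.

It remains to define the filtration and check (4). Let $\Psi(s)=\frac3{20}s^2+\frac1{8}s^4/\varepsilon^2$, so that $\Psi(\varepsilon)=\frac{11}{40}\varepsilon^2$. Starting from $s_m=\varepsilon$, put

$$
\Delta_k=\frac{K'}{2\theta}\Psi(s_{k-1}),\qquad s_k=s_{k-1}-\Delta_k\qquad(k>m). \tag{B5}
$$

For small $\varepsilon$, the sequence $s_k$ is positive and decreases to zero.

Let $\mathbf e_\tau,\mathbf n_\tau$ be the tangent and normal of $\Gamma$ at $\ell_\tau$. By Lévy's characterization, $d\mathbf W=\mathbf e_\tau dB+\mathbf n_\tau dB'$ defines a planar Brownian motion. For $k>m$, let $(G_k,H_k)$ be its increment over the $k$th interval $[\varepsilon-s_{k-1},\varepsilon-s_k]$, divided by $\sqrt{\Delta_k}$.

For $k\le m$, let $\mathcal F_k$ be generated by $X,X'$ and the first $k$ Gaussian pairs. Let $\mathcal B_\tau$ be generated by $\mathcal F_m$ and $B,B'$ up to time $\tau$. For $k>m$, put $\mathcal F_k=\mathcal B_{\varepsilon-s_k}$. This defines a single-site process.

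### 3. Expansion of the increments

If $h$ has bounded derivatives of orders one to three, Itô's formula gives

$$
\mathbb E[h(\ell_\varepsilon)\mid\mathcal B_\tau]=h(\ell_\tau)+\tfrac s2h''(\ell^X)+O(s\sqrt\varepsilon). \tag{B6}
$$

The Clark–Ocone formula [16] states that a Brownian functional $F\in\mathbb D^{1,2}$ has martingale integrand $\mathbb E[D_\tau F\mid\mathcal B_\tau]$, where $D$ is the Malliavin derivative. Applied conditionally on $\mathcal F_m$, it gives

$$
\Gamma(\ell_\varepsilon)=\mathbb E[\Gamma(\ell_\varepsilon)\mid\mathcal F_m]+\int_0^\varepsilon(\mathbf a_\tau\,dB_\tau+\mathbf b_\tau\,dB'_\tau),
$$

with

$$
\begin{aligned}
\mathbf a_\tau&=(1+\kappa\nu_\tau)\,\mathbb E[\Gamma'(\ell_\varepsilon)\mid\mathcal B_\tau]=(1+\kappa\nu_\tau)\mathbf e_\tau+\tfrac s2\Gamma'''(\ell^X)+O(s\sqrt\varepsilon),\\
\mathbf b_\tau&=\kappa\,\mathbb E\Big[\Gamma'(\ell_\varepsilon)\int_\tau^\varepsilon\Big(\frac{\varepsilon-u}s\Big)^{3/2}dB_u\,\Big|\,\mathcal B_\tau\Big]=\tfrac25s\kappa^2\mathbf n+O(s\sqrt\varepsilon).
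\end{aligned}\tag{B7}
$$

The last equality uses $\Gamma'(\ell_\varepsilon)=\mathbf e_\tau+\Gamma''(\ell_\tau)(B_\varepsilon-B_\tau)+O(s)$.

With respect to $\mathbf W$, the integrand is the matrix $M=\mathbf a_\tau\mathbf e_\tau^\top+\mathbf b_\tau\mathbf n_\tau^\top$. Since $|M-I|^2=|\mathbf a_\tau-\mathbf e_\tau|^2+|\mathbf b_\tau-\mathbf n_\tau|^2$, we obtain

$$
\mathbb E|M-I|^2=1+K\,\mathbb E\nu_\tau^2-\tfrac45Ks+O(s\sqrt\varepsilon)=1-K\Psi'(s)+O(s\sqrt\varepsilon). \tag{B8}
$$

For $j=1,2$, put $U_j(s)=\mathbb E(MM^\top)_{jj}$ and $V_j(s)=\mathbb EM_{jj}$. We claim that each of these has the form

$$
\mu_j+c_1s+c_2\,\mathbb E\nu_\tau^2+O(s\sqrt\varepsilon),\qquad \mu_1=1-\mu,\quad\mu_2=\mu, \tag{B9}
$$

with bounded real coefficients $c_1,c_2$ independent of $s$.

To see this, let $h$ be the square of the $j$th component of $\Gamma'$. By (B7), up to a constant multiple of $s$ and an error $O(s\sqrt\varepsilon)$, the functions $U_j$ and $V_j$ equal $\mathbb E[(1+\kappa\nu_\tau)^2h(\ell_\tau)]$ and $\mathbb E[(1+\kappa\nu_\tau)h(\ell_\tau)]$. There are three terms to consider.

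- By (B4) and (B6), $\mathbb Eh(\ell_\tau)=\mu_j-\frac s2\mathbb Eh''(\ell^X)+O(s\sqrt\varepsilon)$.
- The quadratic term is $\mathbb E[\kappa^2h(\ell^X)]\,\mathbb E\nu_\tau^2+O(s\sqrt\varepsilon)$.
- For $u\le\tau$ we have $0\le\mathbb E[\nu_\tau\nu_u]\le s/2$. Gaussian integration by parts in $B'$ therefore bounds the linear term:

$$
\mathbb E[\kappa\nu_\tau h(\ell_\tau)]=\mathbb E\Big[\kappa^2h'(\ell_\tau)\int_0^\tau\mathbb E[\nu_\tau\nu_u]\,dB_u\Big]=O(s\sqrt\varepsilon).
$$

This proves (B9).

Let a bar denote the average over the $k$th interval. For $k>m$, the Itô isometry gives the exact formulas

$$
\sigma_k^2=\frac{\Delta_k\bar U_2}\mu,\qquad \beta_k=\sqrt{\frac{\Delta_k}\mu}\,\bar V_2,\qquad \frac{\|R_k\|_2^2}{\Delta_k}=\bar U_1-2\chi_k\bar V_1+\chi_k^2, \tag{B10}
$$

where $\chi_k=\sigma_{k-1}/\sqrt{\Delta_k}$. In particular, $\beta_k>0$.

### 4. Verification of condition (4)

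*Steps $0\le k\le m$.* Apply (B6) with $h=\Gamma$ and $\tau=0$. Since $\frac12\kappa\mathbf n+\omega_0\mathbf e=\frac12v\mathbf n-\frac12a_0\mathbf p$,

$$
\mathbb E[\Gamma(\ell_\varepsilon)\mid\mathcal F_m]=\big(1-\tfrac12a_0\varepsilon\big)\Gamma(\ell^X)+\tfrac\varepsilon2v\mathbf n+\varepsilon\sum_{k=1}^m\omega_k\mathbf e+O(\varepsilon^{3/2}).
$$

The orthogonality in Lemma B1 gives $\alpha=1-\frac12a_0\varepsilon+O(\varepsilon^{3/2})$. Up to errors $O(\varepsilon^{3/2})$, we thus have

$$
R_0=\rho X-X'-\tfrac\varepsilon2ve_2,\qquad \sqrt\theta\,Z_0=\tfrac\varepsilon2ve_1,\qquad (Y_k,\sqrt\theta\,Z_k)=\varepsilon\omega_k\mathbf e\quad(1\le k\le m).
$$

The variable $\rho X-X'$ is independent of $X$ and has variance $qb^2\varepsilon^2$. Using (B1), we obtain $\theta\sigma_k^2/\varepsilon^2\to z_k$ for $0\le k\le m$. For $1\le k\le m$ it follows that

$$
R_k/\varepsilon=\theta^{-1/2}\big(-\sqrt{z_{k-1}}\,e_2^2G_k+\sqrt{\lambda r_{k-1}}\,e_1e_2H_k\big)+o(1).
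$$

Hence $\|R_k\|_2^2/\varepsilon^2\to r_k$ for $0\le k\le m$.

For $k<m$ we have $\beta_{k+1}/\varepsilon\to\sqrt{\lambda r_k}$, and (4) follows from $\lambda>1$. For $k=m$, Eqs. (B5), (B9) and (B10) give $\beta_{m+1}^2/\varepsilon^2\to Q/2>r_m$.

*Step $k=m+1$.* Here $\chi_k\to\chi=\sqrt{2z_m/Q}$ and $\Delta_{k+1}/\Delta_k\to1$. By (B2),

$$
\frac{\|R_k\|_2^2-\beta_{k+1}^2}{\Delta_k}\to(1-\theta)(1-2\chi)+\chi^2-\theta=(\chi-1)(\chi-1+2\theta)<0 .
$$

*Steps $k\ge m+2$.* Put $s=s_k$. The intervals $k-1$, $k$ and $k+1$ have length $O(s^2)$. By (B9), the averages of $U_j,V_j$ over each of them equal their values at $s$ up to $O(s\sqrt\varepsilon)$. Since $\Psi''$ is bounded,

$$
\frac{\Delta_{k\pm1}}{\Delta_k}=1\mp\frac{K'\Psi'(s)}{2\theta}+O(s^2).
$$

Thus $\chi_k^2=1+O(s)$, $2\chi_k=1+\chi_k^2+O(s^2)$, and $\mu\chi_k^2=U_2+\frac12K'\Psi'+O(s\sqrt\varepsilon)$. Substitution in (B10) gives

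$$
\begin{aligned}
\|R_k\|_2^2/\Delta_k&=U_1+U_2-2V_1+1-\mu+\tfrac12K'\Psi'+O(s\sqrt\varepsilon),\\
\beta_{k+1}^2/\Delta_k&=2V_2-\mu-\tfrac12K'\Psi'+O(s\sqrt\varepsilon).
\end{aligned}
$$

Now $U_1+U_2-2V_1-2V_2+2=\mathbb E|M-I|^2$. By (B8), the first line minus the second is

$$
-(K-K')\Psi'(s)+O(s\sqrt\varepsilon).
$$

Because $\Psi'(s)\ge3s/10$, this is negative for small $\varepsilon$, uniformly in $k$. Proposition 4 is proved. ∎

## Appendix C: Derivation of the volume bounds

Write $J=J^{(2)}$ and $n=N(T+1)$. Let $\Phi_y$ be the $N\times T$ matrix with columns $\phi(y_0),\dots,\phi(y_{T-1})$. By (A3), we may restrict to teacher trajectories with

$$
N^{-1}\Phi_x^\top\Phi_x=qI+o(1),\qquad \|x_t\|^2=q+o(1),\qquad N^{-1}\sum_ie_2(x_{ti})^2=\theta+o(1). \tag{C1}
$$

### 1. Proof of Proposition 5(a)

Let $y$ be the given trajectory and $D_t=\operatorname{diag}\phi'(y_t)$. Define a linear map $L$ on $\mathbb R^n$ and functions $\Lambda_t$ by

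$$
(Lu)_0=u_0,\qquad (Lu)_{t+1}=u_{t+1}-JD_tu_t,\qquad \Lambda_t(r)=\frac1N\sum_i\log(1+rD_{ti}^2). \tag{C2}
$$

By (C1), $|\Lambda_t'(\theta)-1|\le C\sqrt{d(t)}+o(1)$. Moreover,

$$
\max_{r\ge0}[\Lambda_t(r)-r]\le\Lambda_t(\theta)-\theta+C(\Lambda_t'(\theta)-1)^2.
$$

Indeed, the maximum lies in $[0,1]$. If $\Lambda_t'(\theta)\ge1/2$, then $-\Lambda_t''\ge(\Lambda_t')^2\ge c$ on that interval, and strong concavity applies. Otherwise the inequality follows from boundedness.

Put $\zeta=\delta^2$. Lemma D1 below holds simultaneously for all diagonals, so it gives

$$
\log w(y)-\tfrac12\log\det(L^\top L+\zeta^2)\ge-CN(\delta^2T+1). \tag{C3}
$$

Let $u\sim\mathcal N\big(0,\xi^2(L^\top L+\zeta^2)^{-1}\big)$, with density $f$. By Markov's inequality, with probability at least $1/2$,

$$
|Lu|^2\le4n\xi^2,\qquad \sum_{t,i}u_{ti}^4\le12n\xi^4/\zeta^4 .
$$

On this event, $y+u\in\mathcal U$ and $|\log w(y+u)-\log w(y)|\le Cn\delta^4$. By Taylor's formula, the residual of $y+u$ in the student recursion differs from the last $T$ blocks of $Lu$ by at most $C\sqrt n\,\xi^2/\zeta^2=C\sqrt n\,\xi\delta^2$ in Euclidean norm. Its squared norm is therefore at most $|Lu|^2+Cn\xi^2\delta^2$, and

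$$
\frac{p(y+u)}{f(u)}\ge(2\pi\xi^2)^{N/2}\det(L^\top L+\zeta^2)^{-1/2}e^{-Cn\delta^2}.
$$

Multiply by $w(y+u)f(u)$, integrate over the event, and apply (C3). ∎

### 2. Two scalar inequalities

For all $\mu,s>0$ and $\mathbf c\in\mathbb R^2$,

$$
\frac1{\sqrt{2\pi}\,s}\int e^{-|\Gamma_\mu(\ell)-\mathbf c|^2/2s^2}d\ell\le1+Cs^2. \tag{C4}
$$

To prove this, note that $|\phi''|\le2\phi'$, so the curvature of $\Gamma_\mu$ is at most $1$ in absolute value. Measure $\ell$ from a point of the curve nearest to $\mathbf c$. Projecting on the tangent there gives $|\Gamma_\mu(\ell)-\mathbf c|^2\ge\ell^2-\ell^4/3$ for $|\ell|\le1$. On this range the integrand is at most

$$
e^{-\ell^2/2s^2}+\frac{\ell^4}{6s^2}e^{-\ell^2/3s^2}.
$$

The graph is monotone, so for every $\ell$ we have $|\Gamma_\mu(\ell)-\mathbf c|\ge\frac12|\Gamma_\mu(\ell)-\Gamma_\mu(0)|\ge|\ell|/\sqrt8$. For $|\ell|>1$ the integrand is thus at most $\ell^2e^{-\ell^2/16s^2}$. Integration proves (C4).

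Next, for all real $x,y$ and $\mu>0$,

$$
\log(1+\theta\phi'(y)^2)\le\log(1+\mu\phi'(y)^2)-e_2(x)^2\log(\mu/\theta)+2(x-y)^2. \tag{C5}
$$

Indeed, $F(u)=\log(1+e^u)$ has $0\le F''\le1/4$. The function $u(x)=\log(\theta\phi'(x)^2)$ is $4$-Lipschitz, and $F'(u(x))=e_2(x)^2$. Expand about $u(x)$, bounding $F(u(y))$ from above and $F(u(y)+\log(\mu/\theta))$ from below.

### 3. Proof of Proposition 5(b)

Condition on the teacher trajectory. Let $X_+$ have columns $x_1,\dots,x_T$, and let $\Pi$ project onto the range of $\Phi_x$. Successive Gaussian conditioning shows that the rows of $J$ are independent Gaussians with covariance $(I-\rho^2\Pi)/N$, and that $J$ has mean $\rho X_+(\Phi_x^\top\Phi_x)^{-1}\Phi_x^\top$.

For $y\in\mathcal U$, write $\Phi_\parallel=\Pi\Phi_y=\Phi_xS$ and $\Phi_\perp=\Phi_y-\Phi_xS$, where $S$ is a $T\times T$ matrix. Then $\mathbb E[p(y)\mid x]$ is the product of the $\mathcal N(0,\Sigma)$ densities of the rows of $(y_1,\dots,y_T)-\rho X_+S$, with

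$$
\Sigma=N^{-1}\Phi_\perp^\top\Phi_\perp+\eta^2N^{-1}\Phi_\parallel^\top\Phi_\parallel+\xi^2I. \tag{C6}
$$

*The cost of the weight error.* On $\mathcal U$ we have $|\Phi_\perp|\le|\Phi_y-\Phi_x|$, so $\operatorname{tr}\Sigma\le C\delta^2T$. Also, $N^{-1}\operatorname{tr}(\Phi_x^\top\Phi_\parallel)\ge qT/2$ for small $\delta$. By Cauchy–Schwarz and (C1),

$$
(qT/2)^2\le2q\operatorname{tr}\Sigma\cdot N^{-1}\operatorname{tr}(\Phi_\parallel\Sigma^{-1}\Phi_\parallel^\top).
$$

Multiplying (C6) by $\Sigma^{-1}$ and taking traces now gives

$$
\operatorname{tr}(\Phi_\perp\Sigma^{-1}\Phi_\perp^\top)\le NT(1-c\eta^2/\delta^2).
$$

We may therefore multiply the integrand of $\mathbb E[\mathcal Z\mid x]$ by

$$
\exp\Big\{\frac\theta2\Big[NT(1-c\eta^2/\delta^2)-\operatorname{tr}(\Phi_\perp\Sigma^{-1}\Phi_\perp^\top)\Big]\Big\}\ge1. \tag{C7}
$$

*Freezing the order parameters.* The pair $(S,\Sigma)$ ranges over a bounded set with $\Sigma\succeq\xi^2I$. Partition $\mathcal U$ into $N^{O(1)}$ cells on which this pair varies by at most $1/N$. In each cell, replace it by one value attained there. At fixed $y\in\mathcal U$, the logarithm of the integrand is $O(N)$-Lipschitz in $(S,\Sigma)$. These steps cost a factor $e^{o(N)}$.

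Let $s_0^2,\dots,s_{T-1}^2$ be the Cholesky pivots of the frozen $\Sigma$. They satisfy $\xi^2\le s_t^2\le\Sigma_{tt}\le C$. The Gaussian densities and the trace in (C7) combine to

$$
\prod_{i=1}^N\prod_{t<T}\frac1{\sqrt{2\pi}\,s_t}\exp\Big\{-\frac{(y_{t+1,i}-m_{t+1,i})^2+\theta(\phi(y_{ti})-m'_{ti})^2}{2s_t^2}\Big\}. \tag{C8}
$$

The centers $m_{ti}$ and $m'_{ti}$ depend on $y$ only through $y_{0i},\dots,y_{t-1,i}$.

*Integration.* Put $\mu_t=\theta s_{t-1}^2/s_t^2$ for $1\le t<T$, and sum (C5) over these $t$ and all $i$. By (C1), the terms $\log(\mu_t/\theta)$ telescope up to $o(N)$. On $\mathcal U$ this gives

$$
w(y)\le e^{-\theta NT/2+CN(\delta^2T+\log(1/\delta))}\prod_{t=1}^{T-1}\prod_i\sqrt{1+\mu_t\phi'(y_{ti})^2}.
$$

Now drop the constraints on $y_1,\dots,y_T$ and integrate backward in time. Each $y_{Ti}$ contributes $1$. For $1\le t<T$, the integral over $y_{ti}$ is exactly of the form (C4), with $\mu=\mu_t$, $s=s_{t-1}$ and $\mathbf c=(m_{ti},\sqrt{\mu_t}\,m'_{ti})$. Together these integrals contribute at most $e^{CN\operatorname{tr}\Sigma}\le e^{CN\delta^2T}$.

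The remaining exponential in (C8) is at most $1$, and $y_0$ ranges over a ball of volume at most $(CT)^{N/2}$. Including the constant in (C7), we obtain

$$
N^{-1}\log\mathbb E[\mathcal Z\mid x]\le C\delta^2T-c\,\eta^2T/\delta^2+C\log(T/\delta).
$$

By Markov's inequality, $\mathcal Z\le e^N\,\mathbb E[\mathcal Z\mid x]$ w.h.p. ∎

## Appendix D: A uniform estimate of the Jacobian determinant

**Lemma D1.** *Fix $T\ge1$ and $0<\zeta<\zeta_0(g)$. Let $J$ be a Gaussian matrix, and define $L$ and $\Lambda_t$ by (C2). Then w.h.p., simultaneously for all diagonal $D_0,\dots,D_T$ with entries in $[0,g]$,*

$$
F:=\frac1N\log\det(L^\top L+\zeta^2)\le\sum_{t=0}^T\max_{r\ge0}[\Lambda_t(r)-r]+C\zeta T .
$$

*Proof.* *Uniformity.* We use the concentration and net argument familiar from Refs. [10, 17]. The gradient of $F$ in $L$ has Frobenius norm at most $\sqrt n/(N\zeta)$, where $n=N(T+1)$. For fixed $D$, the function $F$ is thus $O(1/N)$-Lipschitz in the standard Gaussian entries of $\sqrt NJ$. A deviation $\zeta$ from its mean has probability at most $2e^{-c'N^2}$, with $c'=c'(g,T,\zeta)>0$.

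When $J$ has operator norm at most $3$, $F$ is also $O(1)$-Lipschitz in $D$ for the maximum norm. A net of size $e^{O(N)}$ therefore reduces the lemma to the same bound on $\mathbb EF$, uniformly over deterministic $D$.

*Independent layers.* Replace $J$ at step $t$ by an independent copy $J_t$, and expand $N^{-1}\mathbb E\operatorname{tr}(L^\top L)^k$ by Wick's formula in both models. Each term is a closed walk in time. Up to $O(1/N)$, uniformly in $D$, only noncrossing pairings of a matrix with a transpose contribute.

The letters between two paired letters are then paired among themselves, so they produce no net shift in time. Paired letters thus carry the same time index, and the two models have the same moments up to $O(1/N)$.

Outside an event of exponentially small probability, the spectrum of $L^\top L$ lies in $[0,(1+3g)^2]$, and all moments of the operator norms are bounded. Polynomial approximation shows that the replacement changes $\mathbb EF$ by $o(1)$, uniformly in $D$.

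*The mean determinant.* By Jensen's inequality, it suffices to bound the mean determinant for independent layers. The Cauchy–Binet formula gives

$$
\det(L^\top L+\zeta^2)=\sum_{|I|=|I'|}\zeta^{2(n-|I|)}(\det L_{I,I'})^2 .
$$

Distinct terms of one minor use distinct sets of independent centered entries, so their cross terms vanish in mean, as in Ref. [18]. The mean is therefore a sum over partial matchings of rows with columns. A matched entry has weight equal to its second moment, and each unmatched row or column has weight $\zeta$.

Once $k$ rows and $k$ columns are selected for $J_t$, the matchings between them contribute, apart from the factors $D_{ti}^2$,

$$
k!\,N^{-k}=\int_0^\infty r_t^k\,Ne^{-Nr_t}dr_t .
$$

Give each selected row and column a factor $\sqrt{r_t}$, and drop the requirement that their numbers agree. The sum then factorizes over $(t,i)$. With $r_{-1}=r_T=0$,

$$
\mathbb E\det(L^\top L+\zeta^2)\le\int\prod_{t=0}^T\prod_i\Big[1+(\zeta+\sqrt{r_{t-1}})(\zeta+D_{ti}^2\sqrt{r_t})\Big]\prod_{t<T}Ne^{-Nr_t}dr_t .
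$$

Put $\bar r_t=(r_{t-1}+r_t)/2$. Each bracket is at most $(1+\bar r_tD_{ti}^2)e^{C\zeta(1+\bar r_t)}$, and $\sum_t\bar r_t=\sum_tr_t$. Keeping a factor $Ne^{-N\zeta r_t}$ for each integration and enlarging $C$, we bound the mean by

$$
\zeta^{-T}\exp\Big\{N\sum_{t=0}^T\Big(\max_{r\ge0}[\Lambda_t(r)-(1-C\zeta)r]+C\zeta\Big)\Big\}.
$$

Since $\Lambda_t'(r)\le1/r$, each maximum is attained at some $r\le2$ when $C\zeta\le1/2$. The lemma follows. ∎
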